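# Identification Conditions for Recursive Models That Restrict Confounding Only Between a Cause and Its Direct Effect

Claude

*Autonomous unpublished manuscript*

Brito and Pearl (2002) proved that a linear recursive model is identified almost everywhere if the errors of each cause and its direct effect are uncorrelated. We show that if these errors are instead independent *given the other errors*, every interventional distribution is identified by an explicit formula, without linearity and without an exceptional set. The result assumes positive continuous densities and equations that are smoothly invertible in their errors. It extends to discrete and noninvertible equations when the assumptions are placed on potential responses. We then let any chosen direct effects be confounded. If confounding between the remaining pairs of variables is unrestricted, a polynomial-time graphical test is necessary and sufficient for identifying any given causal effect. A second test does the same for almost everywhere identification in the original linear model.

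---

An investigator who draws a path diagram can sometimes argue that a particular cause and its direct effect are unconfounded. It is much harder to argue this for every pair of variables. Brito and Pearl (2002) showed that, in linear models, arguments of the first kind are enough. If no arrow is accompanied by a correlation between the errors at its ends, a pattern called a *bow*, then almost all parameter values can be recovered from the covariance matrix.

Their theorem has three limits. It allows exceptional parameter values, and these do occur (Drton, Foygel, & Sullivant, 2011). It fails for unrestricted structural functions, because bow-free diagrams can contain the obstructions of Shpitser and Pearl (2006). Finally, it concerns the model as a whole, so it says nothing once a single arrow is confounded.

Later work has supplied stronger sufficient conditions for linear models (Foygel, Draisma, & Drton, 2012; Kumor, Cinelli, & Bareinboim, 2020). Complete and efficient tests exist when the arrows form a tree (Gupta & Bläser, 2024) and when the errors are generic and non-Gaussian (Tramontano, Drton, & Etesami, 2024). The general procedure of Dörfler, van der Zander, Bläser, and Liśkiewicz (2024) takes exponential time. For invertible nonlinear equations, Nasr-Esfahany, Alizadeh, and Shah (2023) treat the unconfounded, instrumental, and back-door designs.

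This article determines exactly which effects can be identified from assumptions about direct cause–effect pairs. The answer depends on how the absence of confounding is read. Under the usual, *marginal* reading, two errors are uncorrelated. Under the *conditional* reading (Andersson, Madigan, & Perlman, 2001; Peña, 2016), they are independent given all the other errors. The second reading suits shocks that form a Markov chain in time or a Markov field in space. Under it we remove all three limits. Under the marginal reading the first two cannot be removed, and we remove the third.

A small example is the system

$$Y_1=f_1(e_1),\quad Y_2=f_2(Y_1,e_2),\quad Y_3=f_3(Y_2,e_3),\quad Y_4=f_4(Y_3,e_4), \tag{1}$$

with unknown functions that are invertible in the errors. Suppose that each of the pairs $(e_1,e_2)$, $(e_2,e_3)$, $(e_3,e_4)$ is independent given the other two errors. Every two errors may then be dependent, so there is no instrument and no back-door set. Nevertheless, all causal effects are identified. The formula for the effect of $Y_1$ on $Y_2$ adjusts for $Y_4$, a descendant of both.

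## RECURSIVE MODELS

A *diagram* $G$ has nodes $V=\{1,\dots,n\}$, arrows $i\to j$, and dashed edges $i\sim j$. The arrows form no cycle, and we number the nodes so that $i\to j$ implies $i<j$. We write $pa(j)$ and $ch(j)$ for the parents and children of $j$. A *bow* is a pair with both an arrow and a dashed edge.

A diagram is *complete* if every pair of nodes has at least one edge. Complete diagrams describe the situation of interest here: some arrows are declared unconfounded, and every other pair may be confounded.

Two sets of nodes *touch* if they intersect or are joined by a dashed edge. A set is *connected* if the dashed edges inside it connect it.

A model consists of equations

$$Y_j=f_j(Y_{pa(j)},e_j),\qquad j=1,\dots,n,$$

and a joint distribution of the errors. For disjoint sets $X$ and $O$, the *effect of $X$ on $O$* is the family of distributions of $Y_O$ obtained by replacing the equations of $X$ with constants. Throughout, $R$ is the set of nodes with a directed path to $O$ that contains no node of $X$. Paths of length zero count. Every parent of a node in $R$ lies in $R\cup X$.

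An effect is *identified* in a class of models if any two members with the same distribution of $Y$ agree on it.

### Linear Normal Models

Here $Y=CY+e$ and $e\sim \mathcal N(0,\Psi)$, with $\Psi$ positive definite and $C_{ji}=0$ unless $i\to j$. With $A=(I-C)^{-1}$, the covariance matrix is $\Sigma=A\Psi A^T$.

Put $\Phi=\Psi$ under the marginal reading and $\Phi=\Psi^{-1}$ under the conditional reading. In both cases an off-diagonal entry $\Phi_{ij}$ is zero unless $i\sim j$. The parameter $\theta=(C,\Phi)$ ranges over an open subset of a Euclidean space, and "almost all" refers to Lebesgue measure.

For $k\in O$, substituting the equations of $R$ gives

$$Y_k=\beta Y_X+\sum_{u\in R}b_ue_u . \tag{2}$$

Here $b_u$ is the sum, over directed paths from $u$ to $k$ that avoid $X$, of the products of their coefficients. The effect of $X$ on $O$ determines the row vectors $\beta$, and is determined by them together with $\Sigma$. Comparing the coefficients of $e_X$ in Equation 2 gives

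$$A_{kX}=\beta A_{XX}. \tag{3}$$

The matrix $A_{XX}$ is triangular with unit diagonal. Hence $\beta$ is the only vector for which $Y_k-\beta Y_X$ involves no error of $X$.

### Conditional Models

Now let each $Y_j$ take values in a countable discrete set or in a Euclidean space. Densities refer to counting or Lebesgue measure. The errors are arbitrary. Each $f_j$ is measurable, and continuous in its first argument.

An *input* $\xi=(\xi_1,\dots,\xi_n)$ gives each equation $j$ a value $\xi_j$ of its parents. Different equations may receive different values of the same parent. The *responses* to $\xi$ are $Z_j=f_j(\xi_j,e_j)$. A *conditional model* of $G$ satisfies two assumptions.

**(A1)** The responses have a joint density $q(z\mid\xi)$ that is positive and continuous in $(z,\xi)$.

**(A2)** For every input, if no dashed edge joins $i$ and $j$, then $Z_i$ and $Z_j$ are independent given the other responses.

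The main instance is the following. Suppose that the errors have a positive continuous density, and that each $f_j$ is continuously differentiable and a diffeomorphism in $e_j$. Then A1 follows by a change of variables. Also, $Z_j$ carries the same information as $e_j$, so A2 says exactly that $e_i$ and $e_j$ are independent given the other errors. This covers smooth additive and location-scale equations, and linear normal models under the conditional reading. The variables may be vectors.

## IDENTIFICATION UNDER THE CONDITIONAL READING

The first result concerns the model as a whole, and holds for every diagram.

### Theorem 1

All effects are identified in the class of conditional models of $G$ if and only if $G$ is bow-free.

Suppose that $G$ is bow-free, and restrict the class to real variables with each $f_j$ continuous and strictly increasing in an error that is uniform on $(0,1)$. Then the functions $f_j$ and the joint distribution of the errors are also identified, and hence so are all counterfactuals.

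We derive Theorem 1 from a criterion for single effects, which needs one definition.

### Definition 1

Define sets $K(n),\dots,K(1)$ in that order. To form $K(i)$, start from $\{i\}$. Whenever $c$ is a child of $i$ and $K(c)$ touches the current set, add all of $K(c)$. Stop when nothing more can be added. Let $D(i)$ be the union of $K(c)$ over the children $c$ of $i$ whose sets do not touch $K(i)$.

The result does not depend on the order of the additions, and the construction takes polynomial time.

### Theorem 2

Consider the condition

$$K(x)\cap R=\varnothing\quad\text{for every }x\in X. \tag{4}$$

(a) In any diagram, Condition 4 implies that the effect of $X$ on $O$ is identified in the class of conditional models.

(b) If $G$ is complete and Condition 4 fails, the effect is not identified. Indeed, for almost every linear normal conditional model there is another with the same distribution and a different effect.

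(c) Let $G$ be any diagram and let $X$ be a single node. Then Condition 4 holds if and only if the effect is identified in the conditional models of some complete diagram obtained from $G$ by adding edges.

The proof uses four lemmas.

### Lemma 1

The set $K(i)$ is connected. Each of its members other than $i$ is a descendant of $i$ and lies in $K(c)$ for some child $c$ of $i$. The sets $K(i)$ and $D(i)$ do not touch, and each child of $i$ lies in one of them. If $j$ lies in either set, that set contains $K(j)$.

### Proof

Use backward induction on $i$. Each addition joins a connected set to a connected set that it touches. The stopping rule says that no remaining $K(c)$ touches $K(i)$. For the last statement, $j\in K(c)$ implies $K(j)\subseteq K(c)$ by induction. ∎

### Lemma 2

In a conditional model, *set* some arrows to constants and leave the others *live*. Let $\xi(y)$ be the input that supplies $y_i$ along each live arrow out of $i$, and the assigned constant along each set arrow. Then the solution of the equations $Y_j=f_j(\xi_j(Y),e_j)$ has density $q(y\mid\xi(y))$.

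### Proof

Round every Euclidean value sent along a live arrow to a grid of mesh $1/m$. The resulting input $\xi^m(y)$ is constant on the cells of a countable partition. The rounded equations are recursive, so they have a unique solution $Y^m$.

Let $B$ be a measurable subset of a cell whose input is $\xi$. If $Y^m\in B$, then $Y^m$ is the vector of responses to $\xi$. Conversely, if that vector lies in $B$, it solves the rounded equations and so equals $Y^m$. Thus $Y^m$ has density $q(y\mid\xi^m(y))$.

As $m\to\infty$, continuity of the $f_j$ gives $Y^m\to Y$ pointwise. By A1, the densities converge to $q(y\mid\xi(y))$ uniformly on compact sets. Integrating continuous functions of compact support proves the claim. ∎

### Lemma 3

In a conditional model, let $K,D,M$ partition $V$, where $K$ and $D$ do not touch. Write $k=(z_K,\xi_K)$, $d=(z_D,\xi_D)$, and $m=(z_M,\xi_M)$. There are positive continuous functions $\alpha,\gamma$ such that, everywhere,

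$$q(z\mid\xi)=\alpha(k,m)\,\gamma(d,m).$$

### Proof

For a positive continuous density, the pairwise Markov property implies the global one (Lauritzen, 1996, Theorem 3.7). So A2 makes $Z_K$ and $Z_D$ independent given $Z_M$. For each input, therefore, $q=q_{K\cup M}\,q_{D\cup M}/q_M$ almost everywhere, where subscripts denote marginal densities.

The distribution of a set of responses depends only on the inputs of those responses. Consequently,

$$q(k,d,m)\,q(k',d',m)=q(k,d',m)\,q(k',d,m)$$

for all values of the inputs and almost all values of the $z$'s. By continuity this holds everywhere. Fix $k'$ and $d'$, and take $\alpha=q(k,d',m)$ and $\gamma=q(k',d,m)/q(k',d',m)$. ∎

The next lemma serves both readings. It follows the ambiguity created by the bows through the model, at a parameter value where no two contributions can cancel.

### Lemma 4

Let $G$ be complete, and fix either reading. For all small $\varepsilon>0$ there is a strictly lower triangular matrix $N\ge0$ that satisfies the following equations for $u>i$. If the pair is a bow, then $N_{ui}=1$. If there is no arrow $i\to u$, then

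$$N_{ui}=\varepsilon\sum_{c\in ch(i)}N_{uc}. \tag{5}$$

If $i\to u$ is an arrow without a bow, then

$$N_{ui}=\varepsilon\sum_{s\sim u}N_{si}+\varepsilon\sum_{s\sim i}N_{su}\qquad\text{(conditional reading)}, \tag{6}$$

$$N_{ui}=\varepsilon\sum_{s\sim i}N_{us}+\varepsilon\sum_{s\sim u}N_{is}\qquad\text{(marginal reading)}. \tag{7}$$

Suppose that $N_{ux}>0$ for some $u\in R$ and $x\in X$. Then for almost every $\theta$ there is a $\theta'$ with the same $\Sigma$ and a different effect of $X$ on $O$.

### Proof

There is one equation for each entry of $N$ below the diagonal. Together they read $N=N^0+\varepsilon T(N)$, where $N^0$ is the indicator of the bows and $T$ is linear with nonnegative coefficients. For small $\varepsilon$, the series $\sum_r\varepsilon^rT^r(N^0)$ converges to a nonnegative solution.

Let $\theta_\varepsilon$ have coefficient $\varepsilon$ on every arrow, $\Phi_{ii}=1$, and $\Phi_{ij}=-\varepsilon$ on every dashed edge. Starting from this point, consider the curve

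$$I-C_h=(I+hN)(I-C),\qquad \Psi_h=(I+hN)\Psi(I+hN)^T .$$

The matrix $\Sigma$ is constant along it. At $h=0$ we have $\dot C=-N(I-C)$ and $\dot A=-AN$. We also have $\dot\Phi=-(\Phi N+N^T\Phi)$ under the conditional reading, and $\dot\Phi=N\Phi+\Phi N^T$ under the marginal reading.

Equation 5 says that $\dot C$ vanishes off the arrows. Equation 6 or 7 says that $\dot\Phi$ vanishes at the arrows without bows. In a complete diagram these are all the pairs without a dashed edge. So $(\dot C,\dot\Phi)$ is tangent to the parameter space, and it lies in the kernel of the differential of $\theta\mapsto\Sigma$.

Choose $k\in O$ that is reached from $u$ by a directed path avoiding $X$. Equation 2 gives $A_{k\cdot}-\beta A_{X\cdot}=b$, where $b$ is extended by zeros. At $\theta_\varepsilon$ we have $b\ge0$ and $b_u>0$. Differentiating Equation 3 gives

$$\dot\beta A_{XX}=\dot A_{kX}-\beta\dot A_{XX}=-bN_{\cdot X}\neq0 .$$

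So some coordinate $\beta^*$ of $\beta$ has a nonzero derivative in a direction in which $\Sigma$ has derivative zero.

At $C=0$, $\Phi=I$, the differential of $\Sigma$ is $(\dot C,\dot\Phi)\mapsto\dot C+\dot C^T\pm\dot\Phi$. Because $G$ is complete, this maps onto the symmetric matrices. The same is true at $\theta_\varepsilon$ for small $\varepsilon$. Hence the rational map $\theta\mapsto(\Sigma,\beta^*)$ has a surjective differential at $\theta_\varepsilon$.

Some maximal minor of its Jacobian is therefore a nonzero rational function, and the differential is surjective at almost all $\theta$. Near any such point the map is open, so $\beta^*$ can be changed while $\Sigma$ is held fixed. ∎

### Proof of Theorem 2

*Part (a).* Take constants $t_1,\dots,t_n$. For $i=n+1,\dots,1$, define *system $i$* by setting the arrow $j\to c$ to $t_j$ whenever $j\ge i$ and $c\notin K(j)$. All other arrows are live. Let $w_i$ be the density that Lemma 2 gives for this system. It is positive and continuous in $(y,t)$, and $w_{n+1}$ is the observed density.

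Fix $i\le n$, and put $K=K(i)$, $D=D(i)$, and $M=V\setminus(K\cup D)$. We claim that

$$w_i(y)=w_{i+1}(y_{V\setminus D})\;w_{i+1}\big(y_D\mid Y_i=t_i,\ y_{V\setminus(D\cup\{i\})}\big) \tag{8}$$

for all $t_{i+1},\dots,t_n$ and almost all $(y,t_i)$. If $D$ is empty, the second factor is 1.

In system $i$, a live arrow out of a node $j\ge i$ ends in $K(j)$. By Lemma 1, no live arrow leaves $K$ and none leaves $D$. System $i+1$ differs only in that the arrows from $i$ into $D$ are live.

The variables outside $D$ are therefore the same random variables in the two systems. This gives the first factor of Equation 8.

For the second factor, substitute the input of system $i$ into Lemma 3. No live arrow leaves $D$, so $\alpha$ does not involve $y_D$. No live arrow leaves $K$, so $\gamma$ does not involve $y_K$, and in particular does not involve $y_i$. The conditional density of $Y_D$ given the other variables is $\gamma$ normalized over $y_D$. It thus has the form $\kappa(y_D\mid y_M,t_i)$, with the later constants suppressed.

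The density $w_{i+1}$ is obtained from $w_i$ by putting $t_i=y_i$. Its corresponding conditional density is therefore $\kappa(y_D\mid y_M,y_i)$. The normalizing integral is finite for almost all $(y_M,y_i)$, because $w_{i+1}$ is integrable. This proves Equation 8.

By continuity, Equation 8 determines $w_i$ everywhere from $w_{i+1}$. So the observed distribution determines $w_1$.

Let $S=\bigcup_{x\in X}K(x)$, and in $w_1$ put $t_j=y_j$ for every $j\notin S$. By Lemma 2, the result is the density of the system in which only the arrows $j\to c$ with $j\in S$ and $c\notin K(j)$ are set. Condition 4 says that $S$ and $R$ are disjoint. So in this system the arrows within $R$ are live, and the arrows from $X$ into $R$ are set. There are no other arrows into $R$. Hence $Y_R$ takes the value that it takes under the intervention $Y_X=t_X$, and the margin on $O$ is the required effect.

*Part (b).* By Lemma 4, it suffices to show that $N_{ui}>0$ for all $u\in K(i)\setminus\{i\}$. We use backward induction on $i$. For fixed $i$, we use induction on the length of a shortest dashed path from $i$ to $u$ inside $K(i)$.

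Suppose that $u\sim i$. If $u$ is a child of $i$, the pair is a bow and $N_{ui}=1$. Otherwise $u\in K(c)\setminus\{c\}$ for some child $c$ of $i$. Then $N_{uc}>0$, and Equation 5 gives $N_{ui}>0$.

Suppose instead that $u\not\sim i$. By completeness, $i\to u$ is an arrow without a bow. The node $s$ that precedes $u$ on a shortest path differs from $i$ and has $N_{si}>0$. Equation 6 gives $N_{ui}>0$.

*Part (c).* Adding edges can only enlarge $R$ and the sets $K(i)$. So if the effect is identified in a complete diagram containing $G$, part (b) shows that Condition 4 holds in $G$.

Conversely, assume Condition 4 with $X=\{x\}$. Number the nodes so that $O$ and its ancestors come first. For each pair $i<j$ with no edge, add $i\sim j$ if $K(i)$ and $K(j)$ touch in $G$, and add $i\to j$ otherwise.

We check by backward induction that no set $K(i)$ changes. Let $c$ be an old or new child of $i$ with $K(c)\not\subseteq K(i)$. These two sets do not touch in $G$. A new dashed edge $s\sim s'$ cannot join them, because $K(s)$ and $K(s')$ touch in $G$ and would be contained in them. So nothing further is added to $K(i)$.

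The set consisting of $O$ and its ancestors is also unchanged. It contains no member of $K(x)\setminus\{x\}$, since a directed path from a proper descendant of $x$ avoids $x$. Condition 4 therefore holds in the new diagram, and part (a) applies. ∎

### Proof of Theorem 1

If $G$ is bow-free, backward induction gives $K(i)=\{i\}$ and $D(i)=ch(i)$. Condition 4 then holds for every effect.

If $i\to j$ carries a bow, take independent standard normal variables $Y$. For any number $c$, put $e_j=Y_j-cY_i$, and put $e_k=Y_k$ for $k\ne j$. This is a linear normal conditional model of $G$ in which the effect of $i$ on $j$ has slope $c$. So that effect is not identified.

In the monotone case, $f_j(\xi_j,\cdot)$ is the quantile function of $Y_j$ when its parents are set to $\xi_j$. It is therefore identified, and each error becomes a known function of $Y$. ∎

## IDENTIFICATION UNDER THE MARGINAL READING

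We now return to the linear model of Brito and Pearl (2002), and allow bows.

### Definition 2

Define sets $L(1),\dots,L(n)$ in that order. To form $L(j)$, start from $\{j\}$. Whenever a node $u$ has a child in the current set and $L(u)$ touches that set, add all of $L(u)$. Stop when nothing more can be added.

By induction, $L(j)$ is connected, each of its members has a directed path to $j$ inside it, and $u\in L(j)$ implies $L(u)\subseteq L(j)$. The construction again takes polynomial time.

### Theorem 3

For linear normal models under the marginal reading, consider the condition

$$L(u)\cap X=\varnothing\quad\text{for every }u\in R. \tag{9}$$

(a) In any diagram, if Condition 9 holds, then for almost all $\theta$, every $\theta'$ with the same $\Sigma$ gives the same effect of $X$ on $O$.

(b) If $G$ is complete and Condition 9 fails, then for almost all $\theta$, some $\theta'$ with the same $\Sigma$ gives a different effect.

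In a bow-free diagram $L(j)=\{j\}$ for all $j$. Taking $X=pa(j)$ and $O=\{j\}$ in part (a) recovers the theorem of Brito and Pearl.

### Proof of Theorem 3

*Part (a).* Let $\theta'$ give the same $\Sigma$ as $\theta$, and put $e'=(I-C')Y$. This vector has covariance matrix $\Psi'$. We have $e'=(I+E)e$, where $E=(C-C')A$ is strictly lower triangular. We show by induction on $j$ that $E_{js}=0$ unless $s\in L(j)$, provided that $\theta$ avoids a null set that does not depend on $\theta'$.

Let $J$ be the set of nodes before $j$ and outside $L(j)$. By the stopping rule, each $u\in J$ falls under at least one of two cases. We take one equation for each $u$.

In the first case, $u$ has no child in $L(j)$. Then $u$ is not a parent of $j$, and

$$\sum_sE_{js}(I-C)_{su}=(C-C')_{ju}=0 .$$

In the second case, $L(u)$ does not touch $L(j)$. By induction, and because $L(v)\subseteq L(u)$ for $v\in L(u)$, the errors $e_{L(u)}$ and $e'_{L(u)}$ span the same space. Both $e_j$ and $e'_j$ are uncorrelated with this space. Hence

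$$\sum_sE_{js}\Psi_{su}=\operatorname{cov}(e'_j-e_j,\,e_u)=0 .$$

In either equation, the terms with $s\in L(j)$ vanish. We thus have a square homogeneous system for $(E_{js})_{s\in J}$. Its determinant is a polynomial in $\theta$ alone, and equals 1 at $C=0$, $\Psi=I$. It is therefore nonzero almost everywhere, which completes the induction.

By Equation 2 for $\theta'$, the variable $Y_k-\beta'Y_X$ is a combination of $e'_R$. Under Condition 9, none of these errors involves $e_X$. So $\beta'=\beta$.

*Part (b).* Let $N$ be the matrix of Lemma 4, and put $P_j=\{j\}\cup\{u:N_{ju}>0\}$. It suffices to prove that $L(j)\subseteq P_j$, which we do by induction on $j$.

We first claim that if $v<j$ has a child in $P_j$ and $L(v)$ touches $P_j$, then $v\in P_j$. There are three cases.

1. The node $v$ is not a parent of $j$. Then it has a child in $P_j\setminus\{j\}$, and Equation 5 gives $N_{jv}>0$.
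2. The node $v$ is a parent of $j$, and $s\sim j$ for some $s\in L(v)$. If $v\sim j$, then $N_{jv}=1$. Otherwise $s\ne v$, and $N_{vs}>0$ by induction. The second sum in Equation 7 gives $N_{jv}>0$.
3. No member of $L(v)$ has a dashed edge to $j$. By completeness, all its members are parents of $j$ without bows. The set $L(v)$ is connected and touches $P_j\setminus\{j\}$. The first sum in Equation 7 therefore carries positivity along dashed edges to all of $L(v)$.

We next show that $L(u)\subseteq P_j$ for every $u\in P_j$, by induction on $u$. Follow the construction of $L(u)$ from $\{u\}$. Suppose that the current set lies in $P_j$ and that $L(v)$ is about to be added. The claim gives $v\in P_j$. Since $v<u$, it follows that $L(v)\subseteq P_j$. Taking $u=j$ finishes the proof. ∎

## EXAMPLE

The diagram of Equation 1 has arrows $1\to2\to3\to4$ and dashed edges $1\sim3$, $1\sim4$, $2\sim4$. It is complete and bow-free. Let $p$ be the observed distribution. We write sums, which become integrals for continuous variables.

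Equation 8 gives $w_4=p$. For $i=3$ and $i=2$ it gives

$$w_3=p(y_1,y_2,y_3)\,p(y_4\mid y_1,y_2,t_3),$$

$$w_2=p(y_1,y_2)\,p(y_3\mid y_1,t_2)\,p(y_4\mid y_1,y_2,t_3).$$

Put $g(y_4\mid y_1)=\sum_{y_2}p(y_2\mid y_1)\,p(y_4\mid y_1,y_2,t_3)$. In system 1 we have $Y_2=f_2(t_1,e_2)$, so the last step yields

$$P(y_2\mid do(t_1))=\sum_{y_4}\frac{p(y_2\mid t_1)\,p(y_4\mid t_1,y_2,t_3)}{g(y_4\mid t_1)}\sum_{y_1}p(y_1)\,g(y_4\mid y_1).$$

Any value of $t_3$ may be used. The formula first reconstructs the distribution that would arise if $Y_3$ were held fixed. In that distribution $Y_4$ is unaffected by $Y_1$, and it can serve as a covariate.

Now add a single bow. Theorems 2 and 3 classify every effect of one variable on a later one.

| Bow on | Reading | Sets larger than one node | Identified effects |
|---|---|---|---|
| $1\to2$ | conditional | $K(1)=\{1,2\}$ | those of $Y_2$ and of $Y_3$ |
| $1\to2$ | marginal | $L(j)=\{1,\dots,j\}$, $j\ge2$ | none |
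| $3\to4$ | conditional | $K(i)=\{i,\dots,4\}$, $i\le3$ | none |
| $3\to4$ | marginal | $L(4)=\{1,2,3,4\}$ | those on $Y_2$ and on $Y_3$ |

The marginal rows refer to linear normal models and hold almost everywhere. The loss caused by a bow spreads to later equations under the marginal reading, and to earlier ones under the conditional reading.

The linear case shows why the conditional reading has no exceptional set. Let $a_i$ be column $i$ of $A$, and let $\delta_i$ be the $i$th unit vector. Then

$$a_i=\delta_i+\sum_{c\in ch(i)}C_{ci}\,a_c,\qquad \Phi_{ic}=a_i^T\Sigma^{-1}a_c .$$

In a bow-free diagram, $a_i$ is thus the residual of $\delta_i$ after projection on the vectors $a_c$, $c\in ch(i)$, in the inner product $\Sigma^{-1}$. Working from the last node to the first gives every coefficient. The vectors $a_c$ are linearly independent, so each matrix to be inverted is positive definite.

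## RELATIONS TO THE DO-CALCULUS AND INSTRUMENTAL VARIABLES

The closest earlier work on the conditional reading is that of Peña (2016) and Peña and Bendtsen (2017), who introduced these diagrams as causal models and gave identification criteria for them. Their criterion for the effect of one variable on all the others, like that of Tian and Pearl (2002), turns on whether a *path* of dashed edges links the variable to a child. In Equation 1 every cause is linked to its child by such a path. Theorem 1 shows that, under A1 and A2, this does no harm unless there is a bow. The hypotheses matter here. If only the errors are assumed Markov, and they cannot be recovered from the variables, a hidden common cause can be passed along a dashed path.

Setting individual arrows is the edge intervention of Shpitser and Tchetgen Tchetgen (2016). Separating the natural value of a variable from the value that it transmits, one node at a time, comes from Richardson and Robins (2013) and Shpitser, Richardson, and Robins (2022). The new step is the choice of arrows in Definition 1, which makes every stage of the recursion valid. Conditioning on all other variables has an analogue in the missing-data model of Sadinle and Reiter (2017).

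When the dashed edges form disjoint cliques, A2 follows from independence of the corresponding blocks of errors, whatever the equations are. Subject to A1, Theorem 1 thus includes identification under independent errors and in the front-door diagram (Pearl, 1995). In general, however, a connected set of dashed edges allows all its errors to be marginally dependent. The do-calculus must then treat every arrow inside that set as a bow.

For linear models under the marginal reading, Condition 9 covers every effect that the do-calculus identifies. If it fails at $u\in R$, then $L(u)$ and $\{u\}$ support a *hedge*, the obstruction of Shpitser and Pearl (2006). Theorem 3 shows which hedges still obstruct almost everywhere identification in a complete diagram: those that can be grown from bows by Definition 2. The proof of part (a) uses the determinant argument of Brito and Pearl (2002), and compares two sets of errors as Tramontano et al. (2024) do.

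Instrumental variables draw on a different kind of assumption. In the diagram $1\to2\to3$ with $2\sim3$, both tests reject the effect of $Y_2$ on $Y_3$, although it is identified in almost all linear models. That identification rests on the pair $(1,3)$ having no edge of either kind, and it deteriorates as the coefficient of $1\to2$ approaches zero.

Equation 8 has no comparable weakness. For variables with finitely many values, each step combines one joint probability with two marginal probabilities and involves no subtraction. If all observed probabilities are known within a factor $\exp(\pm\delta)$, the effect is known within a factor $\exp(\pm3^n\delta)$, however weak the causal links are.

## CONCLUSION AND DISCUSSION

Under A1 and A2, the absence of bows is necessary and sufficient for the identification of all causal effects, with no parametric form and no exceptional distributions. When some arrows are confounded and all other pairs are unrestricted, Conditions 4 and 9 decide each effect. The first applies to conditional models, and the second to linear normal models with restrictions on error covariances.

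Neither reading implies the other, and the choice between them must come from the subject matter. For diagrams in which some pair has no edge, the two tests for single effects are proved only to be sufficient, apart from Theorem 2(c). We have therefore not solved the identification problem for arbitrary linear diagrams, and we have not treated feedback.
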